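# Distributed generalized Nash equilibrium seeking after an attack: a harmonic law for event-triggered finite-alphabet communication

Claude

*Autonomous unpublished manuscript*

**Abstract** Coding-decoding schemes let players approach an equilibrium at a linear rate with finitely many bits per step, provided that no codeword is altered. We determine how fast the players can recover when an attacker alters codewords until an unknown time. We consider strongly monotone Lipschitz games with bounded action sets and a uniform Slater condition, played over a strongly connected network with event-triggered finite-alphabet channels and a common clock. No deterministic algorithm recovers at a linear rate in all these games with constants independent of the attack. For nondecreasing $\varphi$, some deterministic algorithm guarantees an error $O(2^{-\varphi(t)})$ at $t$ steps after the attack, uniformly over games and attacks, if and only if $\sum_t\varphi(t)/t^2<\infty$. If the feasible set is commonly known and linear recovery is required only down to accuracy $\varepsilon$, the best deterministic exponent is asymptotic to $\Lambda/(n\ln\ln(1/\varepsilon))$. Here $n$ is the dimension and $\Lambda$ is a minimum cut capacity that includes timing information. Finally, random bits restore linear recovery in mean square, even if the attacker sees each bit once it is drawn.

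**Keywords** noncooperative games, event-triggered communication, coding-decoding, packet tampering, data-rate theorem

## 1 Introduction

The generalized Nash equilibrium (GNE) describes the outcome of competition for shared resources [1]. When each agent observes only its neighbors, computing a GNE requires a sustained exchange of information [2]. Yang, Xu, He and Cao [3] proposed event-triggered coding-decoding (ETCD) communication to make this exchange both economical and secure. An agent quantizes the change in its state and transmits only when the change is large. They proved convergence to the variational GNE, left the rate open, and discussed security informally.

The economy of such schemes is now well documented. Finite data rates suffice for linear convergence in consensus [4] and in Nash equilibrium seeking [5]. Linear convergence also survives compression combined with event triggering [6], and packets whose length is logarithmic in the dimension [7]. These guarantees concern runs in which every codeword arrives as it was sent.

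An attacker on the network removes that premise. The coder and the decoder in [3, Eqs. (6) and (8)] each accumulate past codewords, so a single forged packet separates their states permanently. With real-valued messages and no coupling constraints, gradient play has no such weakness, since it converges linearly from every state [8]. This raises a basic question about secure digital equilibrium seeking: can any finite-alphabet algorithm recover from tampering at a linear rate, and if not, what is the best possible recovery?

To our knowledge this question has not been answered. The lower bounds in [9] concern random channel noise. The analysis of coder-decoder mismatch in [10] concerns a particular scheme for stabilizing a plant. Self-stabilizing game dynamics were studied in [11] for finite games with observed actions. Our contributions, under Assumptions 1–3 below, are as follows.

(1) We prove a data-rate theorem for recovery. If a deterministic algorithm always restores accuracy $2^{-j}$ within $\tau_j$ steps, then $n\sum_j1/\tau_j$ is essentially bounded by a cut capacity $\Lambda$ (Theorem 1). Linear recovery is therefore impossible, except after a dead time proportional to the time at which the attack ends (Theorem 2).

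(2) We construct a deterministic algorithm that attains this bound for deadlines above a constant multiple of $j$. Its constant is sharp when the feasible set is commonly known, and it loses a constant factor when the constraints are private (Theorem 3). This yields a necessary and sufficient test for recovery rates in both settings, and the exact asymptotic exponent in the first (Corollaries 1 and 2).

(3) We show that fair coin tosses, which need not be kept secret, give linear recovery in mean square, even with private constraints (Theorem 4).

Two ideas from other fields are central. Harmonic bounds of this kind are known for one-way transmission, in priority encoding [12] and video broadcasting [13]. Checking a recorded computation and restarting it on failure is a standard method of self-stabilization [14]. Other borrowed tools are credited where they are used.

**Notation.** $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_F$ is the Frobenius norm. $B(z,\delta)$ is a closed ball, and $\mathrm{proj}$ denotes Euclidean projection. We write $\log=\log_2$ and $(s)_+=\max\{s,0\}$. Shannon entropy is $H(\cdot)$ and binary entropy is $h(\cdot)$. For a set $S$ of agents, $\bar S$ is its complement and $x_S=(x_i)_{i\in S}$.

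## 2 Problem formulation

### 2.1 Game formulation

The agents form the set $\mathcal V=\{1,\dots,N\}$, with $N\ge2$. Agent $i$ chooses $x_i\in\Omega_i\subset\mathbb R^{n_i}$ and has cost $J_i(x_i,x_{-i})$. Put $n=\sum_in_i$ and $\Omega=\prod_i\Omega_i$. The feasible set is
$$X=\{x\in\Omega: Ax\le b\},\qquad A=[A_1,\dots,A_N],\qquad b=\sum_ib_i\in\mathbb R^m .$$
Let $F=(F_i)_{i\in\mathcal V}$ with $F_i=\nabla_{x_i}J_i$. A variational GNE (v-GNE) is a point $x^*\in X$ such that
$$\langle F(x^*),x-x^*\rangle\ge0\qquad\text{for all }x\in X. \tag{1}$$
We fix the dimensions and commonly known constants $0<\mu<\mu_\ell$, $r>0$ and $M\ge2\mu_\ell$.

**Assumption 1.** Each $\Omega_i$ is closed and convex, and $\Omega\subset B(0,1)$. The entries of $A_i$ and $b_i$ have absolute value at most $M$. There is a ball $B(x^\circ,r)\subset\Omega$ on which $Ax\le b-r\mathbf 1$.

**Assumption 2.** Each $J_i$ is continuous, and is convex and continuously differentiable in $x_i$. The map $F$ is $\mu$-strongly monotone and $\mu_\ell$-Lipschitz on $\mathbb R^n$, and $\|F\|\le M$ on $B(0,1)$.

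These are the usual hypotheses in a uniform form, and they make $x^*$ unique. Let $\mathfrak G$ be the class of all such games, assumed nonempty. Agent $i$ knows only its own data $(J_i,\Omega_i,A_i,b_i)$. Fixing any one choice of the constraint data gives a subclass $\mathfrak G_X$, in which $X$ is commonly known and only the costs are private.

### 2.2 Communication network

There is a finite set of channels. Channel $e$ has one sender and one or more receivers, which together form a set $\mathcal V_e$. This covers point-to-point links as well as the neighborhood broadcasts of [3]. At each time $k=0,1,\dots$ the channel carries one *symbol*, which is either silence or one of $q_e\ge1$ codewords. Sending a codeword is an *event*.

**Assumption 3.** The directed graph of sender-receiver pairs is strongly connected, every $q_e$ is finite, and all agents know the time $k$.

Each channel has an event budget $\nu_e\in(0,1]$. Define
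$$c_e=\max_{0\le p\le\nu_e}\{h(p)+p\log q_e\},\qquad 
\Lambda=\min_{\emptyset\ne S\subsetneq\mathcal V}\ \sum_{e\text{ crosses }S}c_e, \tag{2}$$
where $e$ *crosses* $S$ if $\mathcal V_e$ meets both $S$ and $\bar S$. The term $h(p)$ is the information carried by the triggering times. Channels in both directions count toward a cut, and $\Lambda>0$.

In a *deterministic algorithm*, each agent has a state in an arbitrary set, initialized from its own data. Its action $x_{i,k}$ and outgoing symbols are functions of $k$, its data and its state. Its next state may also depend on the symbols received at time $k$. Memory and computation are unrestricted. The algorithm is *admissible* if, without an attack, channel $e$ has at most $\nu_eT+o(T)$ events in the first $T$ steps, uniformly over the games.

### 2.3 Attacks and recovery times

**Definition 1.** A *link attack ending at $k_0$* replaces any symbols received before time $k_0$ by other symbols of the same channels. A *full attack* may also give the agents arbitrary states at time $k_0$. From time $k_0$ on, all symbols are delivered correctly.

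Thus packets may be altered, deleted or inserted. The agents do not know $k_0$, and their clock and private data are never altered. An attack-free run counts as an attack ending at every $k_0$.

Let $\tau_j(T)$ be the least integer $t\ge1$ such that $\|x_k-x^*\|\le2^{-j}$ for every game in the class, every link attack ending at some $k_0\le T$, and all $k\ge k_0+t$. Put $\tau_j(T)=\infty$ if there is no such $t$, and let $\tau_j=\sup_T\tau_j(T)$.

Our lower bounds use only link attacks and the class $\mathfrak G_X$, so they also hold for full attacks and for $\mathfrak G$. Our algorithms withstand full attacks. The subject of this paper is integrity, and no confidentiality is claimed.

## 3 Limits of deterministic ETCD-based algorithms

An attacker can lead the two sides of a cut to believe in different games. We show that every window of traffic across the cut must therefore identify the equilibrium, and then compute the cost of this requirement.

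### 3.1 A family of games

Let $S$ attain the minimum in (2). Let $v$ and $\bar v$ be coordinate unit vectors belonging to an agent in $S$ and an agent in $\bar S$, respectively. Put
$$\mu_\pm=\frac{\mu_\ell\pm\mu}2,\qquad \sigma=\frac{r}{\sqrt n\,(1+\mu_-/\mu)},\qquad \tilde x=x-x^\circ .$$
For $\theta,\theta'\in[0,1)^n$, let $y=x^\circ+\sigma(\theta_S,\theta'_{\bar S})$ and
$$F^{\theta,\theta'}(x)=\mu_+(x-y)+\mu_-\big(\|\tilde x_{\bar S}-\sigma\theta_{\bar S}\|\,v+\|\tilde x_S-\sigma\theta'_S\|\,\bar v\big). \tag{3}$$
This is the pseudo-gradient of the following game. Every agent pays $\frac{\mu_+}2\|x_i-y_i\|^2$. The owner of $v$ also pays $\mu_-\langle v,x\rangle\|\tilde x_{\bar S}-\sigma\theta_{\bar S}\|$, and the owner of $\bar v$ also pays $\mu_-\langle\bar v,x\rangle\|\tilde x_S-\sigma\theta'_S\|$. The costs in $S$ depend only on $\theta$, and those in $\bar S$ depend only on $\theta'$.

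The bracket in (3) is 1-Lipschitz, so $F^{\theta,\theta'}$ is $\mu$-strongly monotone and $\mu_\ell$-Lipschitz. Since $\|F^{\theta,\theta'}(y)\|=\mu_-\sigma\|\theta-\theta'\|$, its unique zero $x^*$ satisfies
$$\frac{\mu_-\sigma}{\mu_\ell}\|\theta-\theta'\|\le\|x^*-y\|\le\frac{\mu_-\sigma}{\mu}\|\theta-\theta'\|. \tag{4}$$
Hence $x^*\in B(x^\circ,r)\subset X$. It follows that $x^*$ is the v-GNE and that $\|F^{\theta,\theta'}\|\le2\mu_\ell$ on $B(0,1)$. The game therefore belongs to $\mathfrak G_X$.

Fix a deterministic algorithm. Call the attack-free run on the game $(\theta,\theta)$ *run $\theta$*. Its equilibrium is $x^\circ+\sigma\theta$. Let $Y_k(\theta)$ list the symbols at time $k$ of this run on the channels crossing $S$. Let $j_1=\lceil\log(3\mu_\ell/(\mu_-\sigma))\rceil$.

**Lemma 1.** Suppose that $k_0\le T$, $t\ge\tau_{j+j_1}(T)$, and $Y_k(\theta)=Y_k(\theta')$ for $k_0\le k<k_0+t$. Then $\|\theta-\theta'\|\le2^{-j}$.

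*Proof.* Consider the game $(\theta,\theta')$. Before time $k_0$, the attacker gives the agents in $S$ the symbols they receive in run $\theta$, and the agents in $\bar S$ those they receive in run $\theta'$. At time $k_0$ the two sides have the states of their respective runs. The crossing symbols of these runs agree during the window, so by induction the same is true at time $k_0+t$.

Put $\varepsilon=2^{-j-j_1}$. The guarantee for the two attack-free runs gives $\|x_{k_0+t}-y\|\le\sqrt2\varepsilon$. The guarantee for the attacked run gives $\|x_{k_0+t}-x^*\|\le\varepsilon$. Thus $\|x^*-y\|\le3\varepsilon$, and (4) completes the proof. ∎

### 3.2 The harmonic inequality

The next lemma adapts the entropy argument behind [12, 13] to a finite horizon and an arbitrary parameter set.

**Lemma 2.** Let $\Theta\subset[0,1)^{n'}$ have outer Lebesgue measure $\delta>0$, and let $Y_0,\dots,Y_{T-1}$ be maps from $\Theta$ to finite sets. Let $d\ge2$ and $1\le t_1\le\dots\le t_J\le T$ be integers. Suppose that, for each $l$, agreement of any $t_l$ consecutive maps at $\theta$ and $\theta'$ implies $\|\theta-\theta'\|_\infty\le2^{-dl}$. Then, for some finitely supported random $\theta\in\Theta$,
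$$\frac1T\sum_{k<T}H(Y_k)\ge n'(d-1)\sum_{l=1}^J\Big(\frac1{t_l}-\frac1T\Big)-\log\frac1\delta .$$

*Proof.* See Appendix A.

**Theorem 1.** Suppose that Assumptions 1–3 hold. For every $\eta>0$ there is $j_0$, depending only on $\eta,n,r,\mu,\mu_\ell$, such that every admissible deterministic algorithm for $\mathfrak G_X$ satisfies
$$\limsup_{T\to\infty}\sum_{j\ge j_0}\Big(\frac1{\tau_j(T)}-\frac1T\Big)_+\le(1+\eta)\frac\Lambda n. \tag{5}$$
In particular,
$$\sum_{j\ge j_0}\frac1{\tau_j}\le(1+\eta)\frac\Lambda n. \tag{6}$$

*Proof.* Choose $d\ge2$ with $d/(d-1)\le1+\eta$, and put $j_0=d+j_1$. Let $f_j$ be the summand in (5), which is nonincreasing in $j$.

A symbol of channel $e$ that is non-silent with probability $p$ has entropy at most $h(p)+p\log q_e$. By concavity and admissibility,
$$\frac1T\sum_{k<T}H(Y_k)\le\Lambda+o(1),$$
uniformly over finitely supported laws of $\theta$.

By Lemma 1, Lemma 2 applies with $\Theta=[0,1)^n$ and $t_l=\tau_{dl+j_1}(T)$, for every $J$ with $t_J\le T$. Therefore
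$$\sum_{j\ge j_0}f_j\le d\sum_{l\ge1}f_{dl+j_1}\le\frac d{d-1}\cdot\frac{\Lambda+o(1)}n .$$
This proves (5). For (6), use $\tau_j(T)\le\tau_j$ and let $T\to\infty$ in each finite partial sum. ∎

**Theorem 2.** Suppose that Assumptions 1–3 hold, and fix a deterministic algorithm for $\mathfrak G_X$.

(i) There is a game in $\mathfrak G_X$ with quadratic costs for which no constants $K,\rho>0$ give
$$\|x_k-x^*\|\le K2^{-\rho(k-k_0)}$$
for all $k_0$, all link attacks ending at $k_0$, and all $k\ge k_0$.

(ii) Let the algorithm be admissible, and let $K\ge1$, $\rho>0$ and $\alpha\ge0$. Suppose that
$$\|x_k-x^*\|\le K2^{-\rho(k-k_0-\alpha k_0)}$$
for all games, all link attacks and all $k\ge k_0$. Then $\alpha\ge\exp(-1-\Lambda/(n\rho))$.

*Proof.* (i) For a scalar $\theta\in[0,1)$, consider the quadratic game with
$$F(x)=\mu_+(\tilde x-\sigma\theta v)+\mu_-\langle v,\tilde x\rangle\bar v .$$
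Its zero is $x^\circ+\sigma\theta(v-\frac{\mu_-}{\mu_+}\bar v)\in B(x^\circ,r)$, so the game belongs to $\mathfrak G_X$ as before. The data of $\bar S$ do not depend on $\theta$. For an integer $K\ge1$, let $\Theta_K$ be the set of parameters for which the bound holds with constants $K$ and $\rho=1/K$.

Suppose that the attack-free runs of $\theta,\theta'\in\Theta_K$ have the same crossing symbols on a window of length $t$. In game $\theta$, attack as in Lemma 1, so that $S$ follows run $\theta$ and $\bar S$ follows run $\theta'$. At the end of the window, the $\bar v$-coordinate of the action is within $K2^{-t/K}$ of its equilibrium value in both games. Hence $|\theta-\theta'|=O(2^{-t/K})$.

If $\Theta_K$ had outer measure $\delta>0$, Lemma 2 would apply with $n'=1$, $d=2$ and $t_l=Cl$ for some integer $C$. Letting $T\to\infty$ would give
$$\sum_{l\le J}\frac1{Cl}\le\sum_e\log(q_e+1)+\log\frac1\delta$$
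for every $J$, which is false. Thus every $\Theta_K$ is null, and almost every $\theta$ gives the required game.

(ii) The hypothesis persists when $\alpha$ is increased, so it suffices to treat $0<\alpha<1$. It gives $\tau_j(T)\le\alpha T+j/\rho+O(1)$. By convergence of Riemann sums, the left side of (5) is at least
$$\rho\int_\alpha^1\Big(\frac1s-1\Big)ds\ge\rho\Big(\ln\frac1\alpha-1\Big).$$
Now let $\eta\to0$. ∎

**Remark 1.** Part (i) allows the constants to depend on the game. Part (ii) shows that letting the prefactor depend on $k_0$ helps only if it grows exponentially in $k_0$. Theorem 1 also limits the savings from event triggering. If the event frequency of a deterministic algorithm tends to zero uniformly over the games, then (6) holds for arbitrarily small $\Lambda$, so $\tau_j=\infty$ for all $j\ge j_0$.

## 4 Distributed ETCD-based algorithm with auditing

The algorithm of this section computes the equilibrium digit by digit and keeps rechecking the old digits. More significant digits are checked more often.

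### 4.1 Design of the coding-decoding scheme

Channel $e$ has at least $2^{c_et-o(t)}$ words of length $t$ with at most $\nu_et$ events. To see this, count the words with $\lfloor pt\rfloor$ events for the maximizing $p$ in (2). All our transmissions use such words, so our algorithms are admissible. By Assumption 3, every agent can *announce* one bit to all agents in $O(1)$ steps.

A *solver* works in rounds. In each round, agent $i$ announces a bit $\pi_i(w)$, which depends on its own data and on the *record* $w$ of earlier rounds. A record is a finite sequence of elements of $\{0,1\}^N$, and $\pi_i$ is defined on every record. Let $w^*$ be the infinite sequence generated from the empty record without interference.

**Lemma 3.** There are a solver for $\mathfrak G$ and an integer $C_1$, depending only on the class, with the following property. For every $j\ge1$, the first $C_1j$ entries of $w^*$ determine approximations of $x^*$ and $F(x^*)$ with errors at most $2^{-j}$, by a rule independent of the game.

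*Proof.* See Appendix B.

Rechecking the entire record would lose a constant factor. We therefore allow the agents to check a shorter summary.

**Definition 2.** An *$(a,d)$-certificate* consists of an integer $C_2$ and, for each level $l\ge1$, the following objects:

- a block $u_l\in\{0,1\}^a$, computed from the first $C_2l$ entries of a record;
- a point $\xi_l\in\mathbb R^n$, computed from $(u_1,\dots,u_l)$;
- for each agent, a test of $(u_1,\dots,u_l)$ that uses only its own data.

The first two rules are independent of the game. The blocks of $w^*$ must pass all tests. Whenever a string $(u_1,\dots,u_l)$ passes the level-$l$ test of every agent, we require
$$\|\xi_l-x^*\|\le\varepsilon_l:=C_22^{-dl}. \tag{7}$$

Put $D=NC_1$ for the class $\mathfrak G$, and $D=n$ for the class $\mathfrak G_X$.

**Lemma 4.** For either class and every integer $d\ge1$, there is a $(D(d+2),d)$-certificate.

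*Proof.* For $\mathfrak G$, let $u_l$ be the $l$-th segment of $C_1d$ entries of the record, padded with zeros. Agent $i$ tests whether each of its bits in the first $l$ segments equals $\pi_i$ of the preceding entries. If all agents accept, these segments agree with $w^*$ by induction. Lemma 3 then supplies $\xi_l$.

For $\mathfrak G_X$, we use the normal map [15]
$$\Phi(z)=F(\mathrm{proj}_Xz)+z-\mathrm{proj}_Xz .$$
It is $(1+\mu_\ell)$-Lipschitz. By (1), it vanishes at $z^*=x^*-F(x^*)$. For $\xi=\mathrm{proj}_Xz$ we have $\langle z-\xi,\xi-x^*\rangle\ge0$, and hence
$$\mu\|\xi-x^*\|^2\le\langle F(\xi),\xi-x^*\rangle\le\langle\Phi(z),\xi-x^*\rangle .$$
Thus $\|\xi-x^*\|\le\|\Phi(z)\|/\mu$.

Put $\delta_l=(M+1)2^{-dl}$ and $z_0=0$, so that $\|z_0-z^*\|_\infty\le\delta_0$. By Lemma 3 and rounding, the first $O(dl)$ entries of $w^*$ determine $z_l\in\delta_l\mathbb Z^n$ with $\|z_l-z^*\|_\infty\le\delta_l$. Let
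$$u_l=(z_l-z_{l-1})/\delta_l .$$
Its entries are integers of absolute value at most $2^d+1$, so it fits in $n(d+2)$ bits. On records for which this rule fails or overflows, set $u_l=0$.

Any string of blocks defines $z_l=\sum_{l'\le l}\delta_{l'}u_{l'}$, and we put $\xi_l=\mathrm{proj}_Xz_l$. Agent $i$ knows $X$ and $F_i$, so it can test whether
$$\|\Phi_i(z_l)\|\le(1+\mu_\ell)\sqrt n\,\delta_l .$$
The blocks of $w^*$ pass because $\Phi(z^*)=0$. If all agents accept, the error bound above gives (7) for sufficiently large $C_2$. ∎

### 4.2 Design of the auditing scheme

After an attack the agents may hold different blocks. The next lemma compares blocks at rate $\Lambda$, which can exceed the rate at which a block could be sent to everyone. Equality testing on graphs was studied in [16]. Our proof is a communication version of a construction of Vrana and Christandl [17].

**Lemma 5.** For every $\eta>0$ and all sufficiently large $a$, the agents can decide whether their $a$-bit strings are all equal by a deterministic protocol of fixed length at most $(1+\eta)a/\Lambda$. The protocol respects the event budgets, and every agent learns the answer.

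*Proof.* See Appendix C.

Time will be divided into frames, with one comparison per frame. The following lemma schedules the comparisons; compare [18].

**Lemma 6.** Let $0<\eta<1$ and $p_l\in[2\eta^{-3},\infty]$ for $l\ge1$, with $\sum_l1/p_l\le(1-\eta)^3$. Then each frame can be assigned at most one level so that, whenever $p_l$ is finite, any $\lfloor p_l\rfloor$ consecutive frames include one assigned to $l$.

*Proof.* For $g\ge0$, let $P_g=2\eta^{-3}(1-\eta)^{-g}$. Let $m_g$ be the number of levels with $P_g\le p_l<P_{g+1}$, and choose a power of two $Q_g\in(\eta P_g/2,\eta P_g]$.

One residue class modulo $Q_g$ can serve $\lfloor P_g/Q_g\rfloor\ge(1-\eta)P_g/Q_g$ of these levels in rotation. The total density of the residue classes needed is therefore at most
$$\sum_g\Big(\frac{m_g}{(1-\eta)P_g}+\frac1{Q_g}\Big)\le\frac1{(1-\eta)^2}\sum_l\frac1{p_l}+\eta\le1 .$$
Choose the classes greedily in order of nondecreasing modulus. The classes already chosen have total density below one, and their moduli divide the next modulus. Hence a disjoint class is always available. ∎

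### 4.3 Design of the v-GNE seeking algorithm

Between frames, agent $i$ keeps only a record $w^i$ and an action $x_i\in\Omega_i$. Level $l$ is *available* to it if $w^i$ has at least $C_2l$ entries. Write $\xi^i_l$ for the $i$-th component of the point $\xi_l$ computed from $w^i$.

**Algorithm 1** Distributed ETCD-based v-GNE seeking with auditing

*Initialization:* $w^i$ is empty and $x_i\in\Omega_i$.

*In each frame,* every agent $i$ performs the following steps.

1. **Extension.** Announce $\pi_i(w^i)$, and append the $N$ announced bits to $w^i$ as one entry.
2. **Audit.** Compare the blocks $u_l(w^i)$ by Lemma 5, where $l$ is the scheduled level. Use the zero block if no level is scheduled or level $l$ is unavailable.
3. **Alarm.** Announce whether any available level fails the local test. If some agent reports a failure, or the audit found a difference, erase $w^i$.
4. **Strategy update.** For each available level $l$, in decreasing order of $l$, replace $x_i$ by its projection onto $\Omega_i\cap B(\xi^i_l,\varepsilon_l)$. Skip empty sets. Play the resulting action during the next frame.

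An alarm erases the record but keeps the action. This prevents a late alarm, caused by an insignificant digit, from destroying the accuracy already reached.

### 4.4 Convergence analysis

Let $s_0$ be the first frame that starts at or after time $k_0$. From this frame on, every alarm is seen by all agents. After the first such alarm, the records are identical prefixes of $w^*$, and no further alarm occurs.

Call level $l$ *settled* in a frame $s\ge s_0$ if, at Step 4 of that frame, levels $1,\dots,l$ are available to all agents, and their blocks are common to all agents and pass all tests.

**Lemma 7.** If level $l$ is settled in some frame, then $\|x_k-x^*\|\le2\sqrt N\varepsilon_l$ at all times after that frame.

*Proof.* The blocks of levels up to $l$ remain unchanged until an alarm, and after an alarm all blocks come from $w^*$. By (7), in this and every later frame, each available level $l'\le l$ has $x_i^*$ in its projection set. Projecting onto such a set cannot increase the distance to $x_i^*$.

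If level $l$ is available, its projection makes $\|x_i-x_i^*\|\le2\varepsilon_l$, and the remaining projections preserve this bound. If it is unavailable, only levels below $l$ are used, so the bound from the preceding frame is preserved. ∎

**Theorem 3.** Suppose that Assumptions 1–3 hold. Consider $\mathfrak G_X$ with $D=n$, or $\mathfrak G$ with $D=NC_1$. For every $\eta\in(0,1)$ there is $C\ge1$, depending only on $\eta$, the class and the network, with the following property. Let $t_1\le t_2\le\cdots$ be deadlines, possibly infinite, such that
$$t_j\ge Cj\quad\text{for all }j,\qquad\sum_{j\ge1}\frac1{t_j}\le(1-\eta)\frac\Lambda D. \tag{8}$$
Then Algorithm 1, with a suitable certificate and schedule, is admissible and satisfies
$$\|x_k-x^*\|\le C2^{-j}\qquad\text{for all }j\text{ and all }k\ge k_0+t_j,$$
in every game of the class and after every full attack ending at any time $k_0$.

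*Proof.* Choose $\eta'\in(0,1)$ with $(1+\eta')(1-\eta)\le(1-\eta')^4$. Steps 1 and 3 take $O(1)$ time steps, independently of $d$. By Lemmas 4 and 5, we can fix $d$ so large that the frame length $T_0$ satisfies
$$T_0\le(1+\eta')Dd/\Lambda .$$
Put $p_l=(1-\eta')t_{dl}/T_0$. Since the deadlines are nondecreasing,
$$\sum_l\frac1{p_l}\le\frac{T_0}{(1-\eta')d}\sum_j\frac1{t_j}\le(1-\eta')^3 .$$
For large $C$ we also have $p_l\ge2\eta'^{-3}$. Use the schedule of Lemma 6.

Fix $l$ with $p_l<\infty$, and let $s_1=s_0+C_2l+\lfloor p_l\rfloor$. If an alarm occurs in frames $s_0,\dots,s_1$, then level $l$ is settled $C_2l$ frames later.

Suppose instead that no alarm occurs in these frames. From frame $s_0+C_2l$ to frame $s_1$, the first $l$ blocks of every agent are available and unchanged. Each of these levels is audited during this interval, because $p_{l'}\le p_l$ for $l'\le l$. The blocks therefore agree and pass all tests, so level $l$ is settled in frame $s_1$.

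In both cases, Lemma 7 gives $\|x_k-x^*\|\le2\sqrt N\varepsilon_l$ whenever
$$k-k_0\ge(p_l+2C_2l+2)T_0 .$$
For large $C$, condition (8) gives $(2C_2l+2)T_0\le\eta't_{dl}$, so this waiting time is at most $t_{dl}$. Finally, take $C\ge2^{d+1}\sqrt NC_2$. For $j\ge d$, the conclusion follows with $l=\lfloor j/d\rfloor$. For $j<d$, it follows from $\|x_k-x^*\|\le2$. ∎

**Corollary 1.** Suppose that Assumptions 1–3 hold, and let $\varphi:\{0,1,\dots\}\to[0,\infty)$ be nondecreasing. For either class and either type of attack, the following statements are equivalent.

(i) There are an admissible deterministic algorithm and $K\ge1$ such that $\|x_k-x^*\|\le K2^{-\varphi(k-k_0)}$ for all games, all attacks and all $k\ge k_0$.

(ii) $\sum_{t\ge1}\varphi(t)/t^2<\infty$.

*Proof.* Let $t'_j=\min\{t\ge1:\varphi(t)\ge j\}$, with $\min\emptyset=\infty$. Then
$$\sum_{j\ge1}\frac1{t'_j}=\sum_{t\ge1}\frac{\lfloor\varphi(t)\rfloor}{t(t+1)},$$
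so (ii) is equivalent to convergence of the left side. Statement (i) gives $\tau_j\le t'_{j+\lceil\log K\rceil}$, and (ii) follows from (6).

Conversely, convergence and monotonicity imply $t'_j/j\to\infty$. Hence $t_j=t'_{j+j_2}$ satisfies (8) with $\eta=1/2$ when $j_2$ is large. Theorem 3 and the bound $\|x_k-x^*\|\le2$ give (i). ∎

For example, recovery with $\varphi(t)\sim t/\ln^{1.01}t$ is possible on every network satisfying Assumption 3. Recovery with $\varphi(t)\sim t/\ln t$ is possible on none.

**Corollary 2.** Suppose that Assumptions 1–3 hold, and fix $K\ge4$ and either type of attack. Let $\rho^*(\varepsilon)$ be the supremum of the exponents $\rho$ for which an admissible deterministic algorithm guarantees
$$\|x_k-x^*\|\le\max\{\varepsilon,\,K2^{-\rho(k-k_0)}\}$$
for all games, all attacks and all $k\ge k_0$. For the class $\mathfrak G_X$,
$$\lim_{\varepsilon\to0}\ \rho^*(\varepsilon)\,\ln\ln\frac1\varepsilon=\frac\Lambda n. \tag{9}$$
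For the class $\mathfrak G$, the lower and upper limits lie in $[\Lambda/(NC_1),\Lambda/n]$.

*Proof.* Let $\rho$ be attainable, and put $\rho'=\min\{\rho,1\}$. Then $\tau_j\le(j+\log K+1)/\rho'$ for $j\le\log(1/\varepsilon)$. By (6),
$$\rho'\big(\ln\ln(1/\varepsilon)-O(1)\big)\le(1+\eta)\Lambda/n .$$
For small $\varepsilon$ this forces $\rho'=\rho$, and the upper bound follows.

For the lower bound, take $C$ from Theorem 3. Put $j_2=\lceil\log C\rceil$ and $J=\lceil\log(1/\varepsilon)\rceil+j_2$. Define
$$t_j=\max\{1,j-j_2\}/\rho\quad(j\le J),\qquad t_j=\infty\quad(j>J).$$
Then $\sum_j1/t_j=\rho(\ln\ln(1/\varepsilon)+O(1))$ and $t_j\ge j/((j_2+1)\rho)$. For $\eta<1/2$ and small $\varepsilon$, condition (8) therefore holds with
$$\rho=\frac{(1-2\eta)\Lambda}{D\ln\ln(1/\varepsilon)} .$$
Write $t=k-k_0$. If $t<1/\rho$, the error is at most $2\le K2^{-\rho t}$. Otherwise, apply Theorem 3 with $j=\min\{\lfloor\rho t\rfloor+j_2,J\}$. Finally, let $\eta\to0$. ∎

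**Remark 2.** The exponents obtained in [5–7] depend on the conditioning of the game and on the spectrum of the graph. The limit (9) depends on neither. As $\varepsilon\to0$, almost all of the available communication is spent on confirming old digits, and only a vanishing share is spent on computing new ones.

## 5 Distributed ETCD-based algorithm with randomization

The harmonic sum arises because a deterministic audit pays for each level separately. A random parity can check all levels at once. We use the convolution hash of [19] in a running form, so that one new coin per frame is enough however long the records become.

**Algorithm 2** Distributed ETCD-based v-GNE seeking with randomized auditing

Run Algorithm 1 with the certificate for $\mathfrak G$ and $d=1$, replacing Step 2 by the following step.

2′. Agent 1 announces a fresh fair bit. Each agent stores it beside the newest entry of its record, and erases these coins whenever it erases the record. An agent with entries $w_1,\dots,w_g$ and coins $\chi_1,\dots,\chi_g$ announces
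$$\psi=\sum_{u=1}^g\chi_{g+1-u}\,w_u\in\mathbb F_2^N .$$
The audit finds a difference unless all announced values agree.

**Theorem 4.** Suppose that Assumptions 1–3 hold. Algorithm 2 respects the event budgets, and there are $K,\rho>0$ with the following property. In every game of $\mathfrak G$, after every full attack that ends at any time $k_0$ and is independent of the coins drawn from that time on,
$$\mathbb E\sup_{k\ge k_0+t}\|x_k-x^*\|^2\le K2^{-\rho t}\qquad\text{for all }t\ge0 .$$
The attacker may know the game and all earlier coins.

*Proof.* Frames have constant length $T_0$. After an alarm in a frame $s\ge s_0$, all agents have the same record and the same coins. Hence no further alarm occurs, and Lemma 7 remains valid.

Condition on the states at the start of frame $s_0$. If alarms were suppressed, the records would grow into infinite sequences that do not depend on the new coins. Let $u^*$ be the first position at which these sequences are not all equal, with $u^*=\infty$ if there is none. Fix a level $l$, and put $L=C_2l$.

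If an alarm occurs in frames $s_0,\dots,s_0+2L$, then level $l$ is settled by frame $s_0+3L$. If no alarm occurs and $u^*>L$, then it is settled in frame $s_0+2L$.

It remains to bound the probability of no alarm when $u^*\le L$. Choose two agents and a coordinate in which their entries at position $u^*$ differ. In the process with alarms suppressed, let $Z_s$ be the sum modulo 2 of this coordinate of their hashes in frame $s$.

For $s\ge s_0+L$, the latest $L$ coins of both agents are the true coins of the latest $L$ frames. The terms with $u<u^*$ therefore cancel. The term $u=u^*$ contributes the coin of frame $s+1-u^*$. All other terms depend only on coins of earlier frames and on the conditioned states. Consequently, $Z_{s_0+L},\dots,Z_{s_0+2L-1}$ are independent fair bits. The absence of an alarm requires all of them to vanish, which has probability $2^{-L}$.

Lemma 7 and the bound $\|x_k-x^*\|\le2$ now give
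$$\mathbb E\sup_{k\ge k_0+(3C_2l+2)T_0}\|x_k-x^*\|^2\le4N\varepsilon_l^2+4\cdot2^{-C_2l}.$$
This holds for every $l\ge1$, which proves the theorem. ∎

**Remark 3.** In [3], the uncertainty created by triggering and quantization is regarded as a source of security. For recovery from tampering over finite alphabets, Theorems 2 and 4 identify the kind of uncertainty that matters. No deterministic rule gives linear recovery, whereas one unpredictable bit per frame gives it in mean square.

## 6 An example

Consider the ring of six agents used in [3], with each agent broadcasting to its two neighbors over a channel of capacity $c$. Every cut is crossed by at least three channels, and a single agent is cut off by exactly three. Thus $\Lambda=3c$.

With 255 codewords and one event per 15 steps on average, (2) gives
$$c=h(1/15)+\tfrac1{15}\log255\approx0.353+0.533 .$$
For the class $\mathfrak G_X$, the optimal deterministic exponent is therefore asymptotic to $\Lambda/(n\ln\ln(1/\varepsilon))$ with $\Lambda\approx2.66$. About 40% of this value comes from the triggering times.

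## 7 Conclusion

Over finite-alphabet networks, recovering a v-GNE after an attack is strictly harder than computing it. Under Assumptions 1–3, the recovery rates that deterministic algorithms can guarantee are characterized by a summability test. When the feasible set is commonly known, a cut formula gives the best asymptotic exponent down to a prescribed accuracy. Randomization restores linear recovery in mean square.

Our constructions do not optimize local computation, and their memory grows linearly with time. We have not determined the sharp constant for private constraints or the best randomized exponent, and we have not treated attacks on the clock.

## Appendix A Proof of Lemma 2

The set $\Theta$ meets at least $\delta2^{n'dJ}$ half-open dyadic cubes of side $2^{-dJ}$. Choose one point of $\Theta$ in each cube that it meets, and let $\theta$ be uniform on these points. Let $U_l$ be the vector of the $l$-th digits of $\theta$ in base $2^d$, and put
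$$\Delta_l=n'd-H(U_l\mid U_1,\dots,U_{l-1}).$$
Then $\Delta_l\ge0$ and $\sum_{l\le J}\Delta_l\le\log(1/\delta)$.

Read time indices modulo $T$. For $0\le t\le T$ and $0\le l\le J$, define
$$G_l(t)=\frac1T\sum_{k<T}H(Y_k,\dots,Y_{k+t-1}\mid U_1,\dots,U_l).$$
Submodularity of entropy gives $G_l(t+1)+G_l(t-1)\le2G_l(t)$ for $1\le t<T$. Since $G_l(0)=0$, the ratio $G_l(t)/t$ is nonincreasing.

The difference $G_{l-1}(t_l)-G_l(t_l)$ is the average, over windows of length $t_l$, of the mutual information between the window and $U_l$ given $U_1,\dots,U_{l-1}$. Every term of this average is nonnegative. At least $T-t_l$ of the windows do not wrap around. Each such window confines $\theta$ to at most $2^{n'}$ dyadic cubes of side $2^{-dl}$, so its term is at least $n'(d-1)-\Delta_l$.

With $t_0=1$, it follows that
$$\frac{G_{l-1}(t_{l-1})}{t_{l-1}}\ge\frac{G_{l-1}(t_l)}{t_l}\ge\frac{G_l(t_l)}{t_l}+n'(d-1)\Big(\frac1{t_l}-\frac1T\Big)-\Delta_l .$$
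Sum over $l=1,\dots,J$, and use $G_J\ge0$ and $G_0(1)=T^{-1}\sum_{k<T}H(Y_k)$. ∎

## Appendix B Proof of Lemma 3

Quantized cutting-plane protocols go back to [20]. We use the following shallow-cut property [21, Section 3.3]. Let $E=y+RB(0,1)$, with $R$ invertible, and let $g$ be a unit vector. Then the set
$$\Big\{x\in E:\langle g,R^{-1}(x-y)\rangle\le\frac1{2n}\Big\} \tag{B1}$$
lies in an explicitly given ellipsoid of volume at most $\vartheta_n\mathrm{vol}(E)$, where $\vartheta_n<1$ depends only on $n$.

It suffices to give a procedure that, for $\varepsilon=2^{-j}$, obtains errors $O(\varepsilon)$ in $O(j)$ rounds. We then shift $j$ by a constant and run the procedure for $j=1,2,4,\dots$, padding each run to a fixed length. On records that cannot arise, all rules return zero.

*A target set.* Put
$$\gamma=\frac{\mu}{24n+12},\qquad s=\frac{\gamma\varepsilon^2}{2M+8\mu},\qquad Z=(1-s)x^*+sB(x^\circ,r).$$
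The set $Z$ is a ball of radius $sr$ in $\Omega$. Its points satisfy $\|x-x^*\|\le2s$ and $Ax\le b-sr\mathbf 1$.

The agents first announce the entries of $A_i$ and $b_i$ to $O(j)$ bits. This gives common $\hat A,\hat b$ such that $\hat Ax-\hat b$ differs from $Ax-b$ by at most $sr/2$ in each coordinate on $B(0,1)$. The polyhedron $P=\{x:\hat Ax\le\hat b-\frac{sr}2\mathbf 1\}$ then satisfies
$$Z\subset\Omega\cap P\subset X .$$

For $y\in X$, consider the function $x\mapsto\langle F(y),x-y\rangle+\mu\|x-y\|^2$. It is nonpositive at $x^*$, by strong monotonicity and (1). It is also $(M+4\mu)$-Lipschitz on $B(0,1)$. Hence
$$\langle F(y),x-y\rangle+\mu\|x-y\|^2\le\gamma\varepsilon^2\qquad(x\in Z,\ y\in X). \tag{B2}$$

*The iteration.* The agents maintain a common ellipsoid $E=y+RB(0,1)$ and a common triple $(z,\delta,f)$ such that
$$Z\subset E\cap B(z,\delta),\qquad\|f-F(z)\|\le M\delta .$$
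Initially $E=B(0,1)$ and $(z,\delta,f)=(0,1,0)$. While $\delta\ge\varepsilon$, each agent announces whether $y_i\in\Omega_i$, and the first applicable case below is used.

(a) If $y\notin P\cap B(z,\delta)$, all agents know a hyperplane separating $y$ from $Z$. This gives a set of the form (B1) that contains $Z$.

(b) If $y_i\notin\Omega_i$ for some $i$, the first such agent finds a unit vector $g'$ with $\langle g',R^{-1}(x-y)\rangle\le0$ on $\Omega$. It announces a unit vector $g$ from a fixed finite net, with $\|g-g'\|\le1/(2n)$. Then (B1) contains $Z$.

(c) Otherwise $y\in X$ and $\|F(y)-f\|\le(M+\mu_\ell)\delta$. By announcing $O(1)$ bits of each difference $F_i(y)-f_i$, the agents obtain a common $f'$ with $\|f'-F(y)\|\le\gamma\delta$. Since $\|x-y\|\le2\delta$ on $Z$, inequality (B2) gives
$$\langle f',x-y\rangle+\mu\|x-y\|^2\le3\gamma\delta^2\qquad(x\in Z).$$
If $\|R^{\mathrm T}f'\|\ge6n\gamma\delta^2$, then (B1) with $g=R^{\mathrm T}f'/\|R^{\mathrm T}f'\|$ contains $Z$. If not, then $|\langle f',x-y\rangle|\le6n\gamma\delta^2$ on $E$, and so
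$$\mu\|x-y\|^2\le(6n+3)\gamma\delta^2=\mu\delta^2/4\qquad(x\in Z).$$
In this last case, replace $(z,\delta,f)$ by $(y,\delta/2,f')$. The invariant is preserved because $2\gamma\le M$.

Whenever a set (B1) is obtained, replace $E$ by the smaller ellipsoid containing it.

*The count.* Each iteration uses $O(1)$ bits. Since $E$ always contains a ball of radius $sr$, it is replaced $O(j)$ times. The radius $\delta$ is halved $j+1$ times. At termination,
$$\|z-x^*\|\le\delta+2s\le2\varepsilon,\qquad\|f-F(x^*)\|\le(M+2\mu_\ell)\varepsilon .$$
This proves the lemma. ∎

## Appendix C Proof of Lemma 5

We use the theorem of Lovász, Saks and Schrijver [22]. It states that the vertices of a $\lambda$-vertex-connected graph with $p>\lambda$ vertices can be assigned vectors in $\mathbb R^{p-\lambda}$ so that distinct nonadjacent vertices receive orthogonal vectors and any $p-\lambda$ of the vectors are linearly independent.

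*The code.* Fix a large integer $Q$. Replace channel $e$ by $\lceil Qc_e\rceil$ copies, and let $p$ be the total number of copies. Put $\lambda=\lceil Q\Lambda\rceil-1$. Every cut is crossed by more than $\lambda$ copies. In particular, $p>\lambda$, and every agent belongs to at least $\lambda$ copies.

Join two copies when they share an agent. The resulting graph is $\lambda$-vertex-connected. Indeed, suppose that deleting fewer than $\lambda$ copies disconnects it. The agents covered by one component would then define a cut crossed by no remaining copy, which is impossible.

Let $g_f$ be the vectors supplied by [22], and let $G$ be the $(p-\lambda)\times p$ matrix with these columns. Let the columns of $W\in\mathbb R^{p\times\lambda}$ be a basis of $\ker G$. Any $\lambda$ rows of $W$ are independent, since otherwise a nonzero vector in $\ker G$ would be supported on $p-\lambda$ coordinates.

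*The protocol.* Let $s=\lceil\sqrt{a/\lambda}\rceil$. By a common injective rule, agent $i$ writes its string as a matrix $U^i\in\{0,\dots,2^s-1\}^{\lambda\times s}$. For each copy $f$, its sender $i$ transmits row $f$ of $WU^i$, rounded to multiples of $1/s$. These rows form a matrix $Y\in\mathbb R^{p\times s}$.

Each agent $i$ checks that all rows it has sent or received agree entrywise with the corresponding rows of $WU^i$ to within $1/s$, and announces the outcome. Next, consider the identity
$$\|GY\|_F^2=\sum_{f,f'}\langle g_f,g_{f'}\rangle\langle Y_f,Y_{f'}\rangle .$$
Each term with a nonzero coefficient involves two rows known to a common agent. A designated such agent announces $\langle Y_f,Y_{f'}\rangle$ exactly, using $O(s)$ bits. All agents thus learn $\|GY\|_F$. They accept if all local checks pass and
$$\|GY\|_F\le\|G\|_F\sqrt{p/s}.$$

*Correctness.* If all $U^i$ equal one matrix $U$, then $\|Y-WU\|_F\le\sqrt{p/s}$ and $GW=0$, so the agents accept.

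Conversely, suppose that they accept. The matrix $G$ is bounded below on $(\ker G)^\perp$, so there is a real matrix $U$ with $\|Y-WU\|_F=O(s^{-1/2})$. The rows of $W$ belonging to agent $i$ have rank $\lambda$. Its local check therefore gives $\|U^i-U\|_F=O(s^{-1/2})$. The implied constants do not depend on $s$. For large $s$, the integer matrices $U^i$ must all coincide.

*Length.* Each row takes $s(s+O(\log s))=(1+o(1))a/\lambda$ bits. All channels send their rows simultaneously, and channel $e$ needs at most
$$(1+o(1))\frac{\lceil Qc_e\rceil}{c_e}\cdot\frac a\lambda\le(1+o(1))\frac{Q+1/c_e}{Q\Lambda-1}\,a$$
steps. The announcements take $O(s)=o(a)$ further steps. Choosing first $Q$ and then $a$ sufficiently large gives the bound $(1+\eta)a/\Lambda$. ∎
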